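# A short proof of the Borwein–Wolkowicz optimality criterion for cone-convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the program

(P)  μ = inf{p(x) : g(x) ∈ −S, x ∈ Ω},

with S any convex cone in a finite dimensional space, Ω and p convex, and g S-convex. Let a be a feasible point at which p is continuous and g has directional derivatives. Borwein and Wolkowicz proved that a is optimal exactly when their generalized cone of constancy contains no descent direction pointing into Ω. We give a direct proof, see Theorem 3.1. It uses the ordering induced by S and two basic properties of relative interiors. It needs no separation theorem and no approximation of directions.

*Mathematics subject classification:* 90C25.

## 1. Introduction

Correcting a result of Massam (1979), Borwein and Wolkowicz (1981, Theorem 3.2) characterized optimality for (P) without a constraint qualification. We refer to their paper as BW. Their proof obtains a relative Slater point by separation, identifies a cone of directions, proves that cone dense in the cone of feasible directions, and concludes by continuity of the directional derivative of p.

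We prove the same theorem by working with a single direction. If a is not optimal, then the slack −g(x) at some better feasible point x dominates a relative interior point of the minimal cone. One chain of inequalities then shows that x − a is the direction required. Section 2 fixes the setting. Section 3 contains the proof, including every fact about faces that it needs. Earlier work is credited and compared in Remarks 3.1–3.3.

## 2. Preliminaries

Let X be a real locally convex space and Y a finite dimensional real vector space. Let Ω ⊂ X be convex, and let S ⊂ Y be a convex cone containing 0. The cone S need not be closed or pointed, and its interior may be empty. We write u ≤ v when v − u ∈ S. This relation is reflexive and transitive, and it is preserved by sums and non-negative multiples.

The function p: X → ℝ ∪ {+∞} is convex on Ω. The map g: X → Y ∪ {+∞}, where +∞ is an added maximal element, is S-convex on Ω. Put

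A = {x ∈ Ω : g(x) ∈ −S},

and write h = −g wherever g is finite. Thus A is the feasible set, assumed non-empty, and h ≥ 0 on A. By S-convexity,

(2.1)  h((1−t)x + ty) ≥ (1−t)h(x) + t h(y) ≥ t h(y)  for x, y ∈ A and 0 ≤ t ≤ 1.

In particular A is convex.

For a convex set D, let cone D = {λx : λ ≥ 0, x ∈ D}. The directional derivative of g is

∇g(a; d) = lim_{t↓0} [g(a + td) − g(a)]/t,

and ∇p(a; d) is defined in the same way. If a ∈ Ω and p(a) is finite, then ∇p(a; d) exists in [−∞, +∞] for every d ∈ cone(Ω − a), because the difference quotients are monotone. Only these directions will matter.

Let K ⊂ Y be a convex cone containing 0. Its relative interior ri K is its interior in the subspace K − K, and is invariant under positive scaling. We quote two facts from Rockafellar (1970, Theorems 6.2 and 6.1). A non-empty convex set C in finite dimensions has ri C ≠ ∅, and (1−t) cl C + t ri C ⊂ ri C for 0 < t ≤ 1. For the cone K they give

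(2.2)  ri K ≠ ∅  and  ri K + cl K ⊂ ri K.

## 3. Facial reduction

**DEFINITION 3.1.** (a) A *face* of S is a non-empty convex set K ⊂ S such that s₁, s₂ ∈ S and ½(s₁ + s₂) ∈ K imply s₁, s₂ ∈ K.

(b) The *minimal cone* Sᶠ of (P) is the smallest face of S containing h(A), that is, the intersection of all such faces.

**PROPOSITION 3.1.** *A non-empty set K ⊂ S is a face if and only if it is a convex cone satisfying*

(3.1)  0 ≤ u ≤ k and k ∈ K ⟹ u ∈ K.

PROOF. Let K be a face and k ∈ K. From k = ½(0 + 2k) we get 0, 2k ∈ K, so the convex set K is a cone. If 0 ≤ u ≤ k, then ½(u + (k − u)) ∈ K gives u ∈ K.

Conversely, let K be a convex cone satisfying (3.1). If s₁, s₂ ∈ S have their midpoint in K, then 0 ≤ sᵢ ≤ s₁ + s₂ ∈ K, so sᵢ ∈ K. ∎

**LEMMA 3.1.** *Sᶠ = {s ∈ S : s ≤ λh(y) for some λ > 0 and y ∈ A}.*

PROOF. Call the right side E. It contains h(A), is closed under non-negative multiples, and satisfies (3.1). It is also closed under sums, since (2.1) gives

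λh(y) + λ′h(y′) ≤ (λ + λ′) h((λy + λ′y′)/(λ + λ′)).

By Proposition 3.1, E is a face, and every face containing h(A) contains E. ∎

**REMARK 3.1.** These two statements adapt well-known facts. For the order description of faces see Barker (1973) or Scott (2026, Theorem 3.5). Lemma 3.1 combines (2.1) with a conic form of the classical description of the face generated by a set. That description goes back to Dubins (1962) and Alfsen (1971); see Weis (2024, Proposition 4.1 and Corollary 7.3).

**DEFINITION 3.2.** Let a ∈ A and suppose that ∇g(a; ·) exists. The *generalized cone of constancy* Cᶠ(a) consists of the d ∈ X for which there is α > 0 such that, whenever 0 < t ≤ α,

(3.2)  g(a + td) − g(a) − ∇g(a; td) ∈ Sᶠ − Sᶠ  and  g(a) + ∇g(a; td) ∈ −ri Sᶠ.

**REMARK 3.2.** This is the cone of BW, (3.18). The first line of that display is missing from the copy available to us. We have taken the first condition from its use in BW, at (3.23) and in their Remark 3.2.

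**THEOREM 3.1** (BW, Theorem 3.2). *Let a ∈ A. Assume that p is finite and continuous at a and that ∇g(a; ·) exists. Then a is optimal for (P) if and only if*

(3.3)  {d : ∇p(a; d) < 0} ∩ Cᶠ(a) ∩ cone(Ω − a) = ∅.

PROOF. Write K = Sᶠ. Given a direction d with g finite on the segment [a, a + d], define wₜ for 0 < t ≤ 1 by

(3.4)  h(a + td) = (1−t)h(a) + t wₜ.

As t ↓ 0, wₜ converges to w = h(a) − ∇g(a; d). In this notation (3.2) reads

(3.5)  w − wₜ ∈ K − K  and  (1−t)h(a) + t w ∈ ri K.

*Suppose that d lies in the intersection in (3.3).* All three sets are invariant under positive scaling. After shrinking d, we may therefore assume that a + d ∈ Ω and that (3.2), hence (3.5), holds for 0 < t ≤ 1.

Taking t = 1 gives w ∈ ri K. The points wₜ then lie in K − K and converge to w, so wₜ ∈ K for small t. By (3.4), a + td is feasible for these t. Since ∇p(a; d) < 0, we also have p(a + td) < p(a) for small t. Thus a is not optimal.

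*Suppose that a is not optimal,* and take b ∈ A with p(b) < p(a). Apply Lemma 3.1 to a point of ri K and rescale. This gives y ∈ A and e₀ ∈ ri K with h(y) ≥ e₀. Put

z = (1−δ)a + δy,  x = (1−θ)b + θz.

Here δ ∈ (0, 1] is so small that p(z) is finite, which is possible by continuity at a. Then θ ∈ (0, 1] is so small that (1−θ)p(b) + θp(z) < p(a). By convexity of p and two uses of (2.1),

x ∈ A,  p(x) < p(a),  h(x) ≥ e,  where e = θδe₀ ∈ ri K.

Let d = x − a. Then d ∈ cone(Ω − a) and ∇p(a; d) ≤ p(x) − p(a) < 0. It remains to check (3.5).

For 0 < t ≤ 1 the point a + td is feasible, and comparing (2.1) with (3.4) gives wₜ ≥ h(x) ≥ e. Since e ≥ 0 and h(a) ≥ 0,

(3.6)  0 ≤ t(wₜ − e) ≤ t wₜ ≤ h(a + td) ∈ K.

By (3.1), wₜ ∈ e + K. Letting t ↓ 0 and using (2.2), we get w ∈ e + cl K ⊂ ri K. The first condition in (3.5) now holds because w and wₜ lie in K. The second holds by (2.2), because h(a) ∈ K. Hence d ∈ Cᶠ(a), and (3.3) fails. ∎

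**REMARK 3.3.** (i) The first half of the proof follows the idea of one inclusion in BW, Theorem 3.1. Averaging with a point of large slack is the usual Slater device, and appears in BW, Corollary 3.1. Comparison of a slack with a fixed relative interior point also occurs in the reducing programs of Pataki (2013, Lemma 1).

(ii) The saving is in the second half. BW pass through the Sᶠ-convexity of g and the convexity of g(A) + Sᶠ (their Lemma 3.1), a separation argument (Lemma 3.2), an identity between cones (Theorem 3.1), a density statement (Corollary 3.1), and the continuity of ∇p(a; ·). Here the better point x is chosen before differentiating, which removes the density and continuity steps. Only the inequality h(x) ≥ e in the original ordering is needed, and Lemma 3.1 supplies it without separation. The chain (3.6) then yields both conditions defining Cᶠ(a).

(iii) Separation-free routes to a relative Slater point are already available. See Pataki (2013, Section 2) for affine constraints, and Weis (2024, Theorem 4.5 and Corollary 7.3) for general facts from which the nonlinear case follows. These replace BW's Lemma 3.2 but do not treat the later steps concerning Cᶠ(a). We know of no published proof of the whole theorem other than that of BW.

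**REMARK 3.4.** Continuity of p was used only to make p(z) finite. The proof therefore works in any real vector space X, provided that p is finite at a and at some point (1−δ)a + δy with 0 < δ ≤ 1, for each y ∈ A. In particular, continuity may be replaced by the assumption that p is finite on A.
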